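\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{comment}{Comment}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\St}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\idle}{\mathsf{idle}}

\begin{document}

\title{PSPACE, EXPTIME and EXPSPACE completeness of approximating the capacity of resetting Markov channels as the feedback delay varies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-state Markov channels which visibly reset with a given positive probability at each use are considered. It is proved that approximating their capacity to within $0.1$ bit is PSPACE-complete without feedback, EXPTIME-complete with perfect feedback whose delay is written in unary, and EXPSPACE-complete when the delay is written in binary. All three lower bounds hold even when the output of the channel is its state.
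\end{abstract}

\section{Introduction}

This paper determines how the delay of the feedback link affects the complexity of approximating the capacity of a resetting Markov channel. `Resetting' means that at each use, with a probability $\rho>0$ which may be exponentially small, the channel returns to its initial state and announces this at its output. `Approximating' means finding the capacity to within $0.1$ bit.

The question comes from Agarwal \cite{Ag}, who proved PSPACE-hardness for Markov channels with perfect feedback. There the feedback arrives at once, and the difficulty comes from the part of the state which the output conceals. What happens if nothing is concealed, but the feedback is late?

The capacity with delay lies between the capacity with immediate feedback and the capacity without feedback. The complexity does not lie between the two:

\begin{center}
\begin{tabular}{ll}
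no feedback & PSPACE-complete\\
immediate feedback, or delay written in unary & EXPTIME-complete\\
delay written in binary & EXPSPACE-complete
\end{tabular}
\end{center}

Apart from the case of immediate feedback, the hard channels show their entire state as the output. For such channels, under a connectivity assumption, the capacity with immediate feedback is just a single-letter convex program \cite{CB,SSP}. The hardness in the last line is thus due to the delay.

The main new construction uses the delay line as a memory of exponential size. A channel with polynomially many states samples a random cell of this memory, although it cannot store the address of the cell. It forces the encoder to read the address back later, bit by bit. The main point in the first two upper bounds is that the encoder's knowledge of the channel has a short description, which can be revealed to the decoder now and then with little effect on the rate. This removes the need to track the decoder's belief about the encoder's belief.

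The proofs assume basic information theory and complexity theory, and two theorems on interactive proofs which are stated in Section 3.2.

\section{Literature survey}

In \cite{Ag}, the reduction of Papadimitriou and Tsitsiklis \cite{PT} for partially observed Markov decision processes is turned into a channel. Success in a test leads to a long stay in a noiseless state, and failure leads to a far longer stay in a useless state. That device is used here too. Without an assumption such as resetting, no algorithm approximates the capacity without feedback \cite{EP}; see \cite{GBSP} for non-computability with feedback. On the control side, approximating the long-run value of revealing partially observed decision processes is EXPTIME-complete \cite{ACL}. This is the closest counterpart of the second line of the table. Its objective is an expected reward, so it gives no algorithm for a capacity.

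For delayed feedback, Viswanathan \cite{Vi} found a single-letter formula when the state is known at the receiver and is not affected by the input. In \cite{HSPK}, a delay $d$ is removed from a general channel with input alphabet $\X$ by multiplying the number of states by $|\X|^{d-1}$. In \cite{NP}, the Blahut--Arimoto algorithm is extended to blocks with delayed feedback. Delay has also been studied in games on automata \cite{KZ}. In \cite{FKWZ}, safety games with a delay written in binary are shown to be PSPACE-hard and solvable in doubly exponential time. In such games one losing play decides the matter. For a resetting channel, a play of doubly exponentially small probability is negligible, so a quantitative argument is needed.

Several tools below are borrowed. Spot-checking a computation which an untrusted party writes out is the method of \cite{CL,DS}. Lemma~\ref{l:BA} runs the iteration of \cite{NP} in small space, using the recursion of \cite{ZBD} and a convergence argument of the kind in \cite{Ar}. Rounding beliefs to a grid \cite{Lo} and revealing a state at a logarithmic cost \cite{Ga} are standard.

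\section{The result}

The model is fixed first. The hard channels are then constructed, and the lemmas and the theorem follow.

\subsection{Channels and reliable communication}

Logarithms are to base $2$. A Markov channel has finite alphabets $\X,\Y$ with at least two letters each, a finite state set $\St$, an initial state $s_0$, and a table of rational probabilities $W(y,s'|x,s)$ written in binary. It is \emph{resetting} if there are $\rho>0$ and an output letter $*$ such that $W(*,s_0|x,s)=\rho$ for all $x,s$, and $*$ is not produced otherwise. It is \emph{transparent} if the output always equals the new state. Transparent channels are also known as POST channels.

Let $d\in\{1,2,\ldots,\infty\}$. A \emph{strategy with delay $d$} gives each input $x_t$ as a function of $y^{t-d}=(y_1,\ldots,y_{t-d})$. Thus $d=1$ is immediate feedback and $d=\infty$ is no feedback. A code assigns a strategy to each message. The capacity $C_d$ is the supremum of the rates at which the average probability of error can be made to tend to zero.

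\subsection{Channel construction}

\paragraph{Verifiers.}
The following two results are used.
\begin{itemize}
\item Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error $1/2$ \cite{LFKN,Sh}.
\item Every language in P has such a proof in which the verifier, reading coins and messages once, also uses only logarithmic space \cite{GKR}.
\end{itemize}

Let $\mathcal L$ be a language in EXPSPACE, EXPTIME or PSPACE, and let $w$ be a word. Padding in the first two cases, and the definition in the third, give a one-tape machine $\mathcal M$ and numbers $N=2^n\geq 2$ and $R$, computable in binary in time polynomial in $|w|$, with the following properties. The machine uses $N$ cells. In step $r$ it reads a fair coin $\beta_r$ and a bit $\alpha_r$, which a prover chooses as a function of $\beta_1,\ldots,\beta_r$.
\begin{itemize}
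\item If $w\in\mathcal L$, some prover keeps $\mathcal M$ from ever rejecting.
\item If $w\notin\mathcal L$, then for every prover, with probability at least $1/2$, one of the first $R$ configurations is rejecting.
\end{itemize}
For EXPTIME and PSPACE, $N$ is polynomial in $|w|$. For PSPACE, $\mathcal M$ ignores all $\alpha_r$ and $\beta_r$. In every case it may be assumed that $\mathcal M$ ignores the first three coins and repeats its last configuration after halting.

Configurations are words $u^r$ of length $N$ over a fixed alphabet, with the control state written in the scanned cell. For a fixed rule $\Delta$, and with blanks beyond the two ends,
\[
u^{r+1}_i=\Delta(\beta_r,\alpha_r,u^r_{i-1},u^r_i,u^r_{i+1}).
\]

\paragraph{Testers.}
A \emph{tester} is a finite Markov chain controlled by input bits, with a random initial state $q_0$ and two absorbing states $\good$ and $\bad$. Its other states are \emph{test states}. Each state has a \emph{display}, which is the state itself unless something else is said. A strategy with delay $d$ chooses $x_t$ from the displays of $q_0,\ldots,q_{t-d}$.

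The testers below share the following design. The input is cut into \emph{frames} of $\ell$ bits, where $\ell$ is polynomial in $|w|$. Time $0$ counts as the end of frame $0$. A \emph{grammar} consists of a polynomial-time condition on the first frame and a polynomial-time condition on each pair of consecutive frames. Write the conditions as circuits, and add fields for the values of the gates, placed in the later frame in the case of a pair. The grammar then becomes a polynomial list of clauses with at most three literals each.

The tester runs a \emph{main program}, which may use two fresh fair bits $\omega_k$ at the end of each frame $k\geq1$. The main program may enter $\bad$ at the end of a frame, but it never enters $\good$. At the end of each frame $k\geq0$, if it is still running after doing its work, it is interrupted with probability $\theta$. It is then replaced for good by a uniformly chosen \emph{check}. Checks are deterministic, and $\nu$ denotes their number.

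There is one check for each clause. It evaluates the clause on the next two frames, and at the end of these frames it enters $\good$ or $\bad$ accordingly. The clauses of the condition on the first frame are available only at time $0$.

Each tester comes with integers $F\geq D\geq3$. Put
\[
\theta=\frac1{2F},\qquad d=(D-1)\ell+1 .
\]
As $t$ runs through frame $k$, the time $t-d$ runs from $(k-D)\ell$ to $(k-D+1)\ell-1$. Hence:
\begin{quote}
$(\dagger)$ All of frame $k$ may depend on the state at the end of frame $k-D$, and none of it depends on later random choices. In particular, an interruption at the end of frame $k$ does not alter the frames up to $k+D-1$.
\end{quote}

\paragraph{The short tester.}
This is used when $N$ is polynomial. Take $D=3$ and $F=R+3$. Frame $k$ holds $(\beta_k,\alpha_k,u^k)$. The grammar says that $u^1$ is initial, that each configuration follows from the preceding frame by $\Delta$, and that no configuration is rejecting. For EXPTIME, the main program tosses a coin $\beta^*_{k+3}$ at the end of frame $k\geq1$. It enters $\bad$ at the end of frame $k\geq4$ if $\beta_k\neq\beta_k^*$. For PSPACE, the main program does nothing, and the delay is changed to $d=\infty$.

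For EXPTIME there is also a \emph{concealed} version with $d=1$. From the end of frame $k-1$ until just before the end of frame $k$, a test state displays only the bit $\beta_k^*$, with $\beta^*_k=0$ for $k\leq3$. A check keeps the coins already tossed and goes on displaying them in this way. So a clause check does not alter the two frames it reads, provided that the uninterrupted run would not enter $\bad$ during them.

\paragraph{The long tester.}
This is used for EXPSPACE, where a configuration does not fit in a frame. Consider the binary tree whose nodes are the binary words of length at most $n$. List its $K=2N-1$ nodes in preorder, and identify its leaves with the tape cells. The frames are grouped into \emph{rows} of $K$, and $(r,v)$ denotes the frame of row $r$ at the position of node $v$. Take $D=2K$ and $F=(R+3)K$. Thus $(r+2,v)$ comes exactly $D$ frames after $(r,v)$.

The fields of a frame and the grammar are as follows.
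\begin{enumerate}
\item The frame holds its node $v$, the depth $|v|$, the last bit of $v$, and flags for the first row and for the last frame of a row. The grammar makes these correct.
\item The frame $(r,i)$ of a leaf $i$ holds a \emph{tile} $t_{r,i}=(\beta_r,\alpha_r,u^r_{i-1},u^r_i,u^r_{i+1})$. Other frames copy the latest tile. The grammar can therefore require that the tiles of a row come from a single triple $(\beta_r,\alpha_r,u^r)$, that no letter is rejecting, and that $u^1$ is initial.
\item The frame holds a \emph{report}, which is a bit or a blank, and a word $z$. Let $z^-$ be the word $z$ of the preceding frame, or the empty word if $v$ is the root. If $v=z^-$ and $|v|<n$, the report must be a bit $b$, and $z=z^-b$. Otherwise the report must be blank, and $z=z^-$. So the reports of a row spell a path from the root to a leaf, and $z$ is that leaf at the end of the row.
\item The frame holds the leaf $z'$ spelled in the preceding row (any fixed leaf in row $1$), and a flag $e$ which is $1$ exactly when $z=z'$.
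\end{enumerate}
The grammar does not relate $u^{r+1}$ to $u^r$. Say that a tile $t'$ \emph{fits} a tile $t$ if the middle tape letter of $t'$ is $\Delta(t)$.

The main program samples one tile from each row. It holds a \emph{target}, consisting of a depth and a bit. A frame is \emph{hit} if its depth is $0$, or if its depth and last bit equal the target. At the end of a hit frame of depth $m<n$, the program \emph{picks} a fair bit $b$ and sets the target to $(m+1,b)$. At a hit frame of depth $n$, it stores the tile and erases the target. In preorder, the first node after $v$ with depth $|v|+1$ and last bit $b$ is $vb$. On grammatical input, therefore, the tile stored in row $r$ is $t_{r,i_r}$ for a uniformly random leaf $i_r$. The program does not remember $i_r$.

At the end of the root frame of row $r$, the program also tosses an independent coin $\beta^*_{r+2}$. It enters $\bad$ in two situations:
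\begin{itemize}
\item at the end of row $r\geq3$, if the coin in the tile stored from that row is not $\beta_r^*$;
\item at the end of row $r+3$, $r\geq1$, if $e=1$ and the tile stored from row $r+1$ does not fit the tile stored from row $r$.
\end{itemize}
The program has to remember its position in the frame, the fields of logarithmic length which it reads, the target, the picks of the last two frames with their depths, four tiles, three coins, and the row number capped at $4$. This takes polynomially many states.

The report in frame $f+D$ is called \emph{true} if it equals the pick made at the end of frame $f$, or is blank when no pick was made. Reports in the first two rows count as true. If all reports are true, row $r+2$ spells $i_r$, and so $e=1$ at the end of row $r+3$ exactly when $i_r=i_{r+1}$.

One more check, the \emph{audit}, enforces true reports. Suppose that it starts at the end of frame $f+1$. If no pick was made at the end of frame $f$, it enters $\good$. Otherwise it keeps that pick $b$ and the depth $m$ of frame $f$. It waits for the second root frame to come, and from that frame on it looks for the first frame of depth $m$ with a non-blank report. It enters $\good$ if this report is $b$, and $\bad$ if not.

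\paragraph{The channel.}
For any of these testers, put
\[
J=F\ell,\qquad \gamma=\frac{\theta}{4\nu RN^2}.
\]
Let $\kappa$ be the least positive integer with $2^\kappa\geq 3\cdot10^{11}\kappa J/\gamma$, and put
\[
A=3\kappa J,\qquad p=\frac1{10^5A},\qquad \rho=\frac{\gamma p}{10^4}.
\]
Then $2^{-\kappa}\leq\rho/100$, and all these numbers have polynomially many bits.

The inputs of the channel are $0,1,\#$. Its states are $*$, $\idle$, $\bad$, $g_0$, $g_1$ and the test states. The tester's state $\good$ is identified with $g_0$, and the initial state is $*$. The test states and $g_0,g_1$ are called \emph{active}.

At each use, the channel moves to $*$ with probability $\rho$. Failing this, an active state \emph{expires}, that is, moves to $\idle$, with probability $p$. Failing both, the following rules apply.
\begin{itemize}
\item From $*$, $\idle$, $g_0$ or $g_1$, the input $\#$ \emph{starts a test}: the new state has the law of $q_0$.
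\item A bit $x$ leads from $*$ or $\idle$ to $\idle$, and from $g_0$ or $g_1$ to $g_x$.
\item In a test state, a bit acts as in the tester, and $\#$ leads to $\bad$.
\item The state $\bad$ stays $\bad$.
\end{itemize}
The output is the new state, or its display if it is a test state. The channel is resetting, and it is computable from $w$ in polynomial time. It is transparent except in the concealed version.

\subsection{Lemmas, theorem and proofs}

Lemmas~\ref{l:yes}--\ref{l:low} concern the construction above, each tester being taken with its own delay $d$.

\begin{lemma}\label{l:yes}
If $w\in\mathcal L$, there is a strategy with delay $d$ under which the tester never enters $\bad$, and enters $\good$ within $A$ steps with probability at least $1-2^{-\kappa}$.
\end{lemma}

\begin{proof}
Write out the computation of $\mathcal M$ with the coins $\beta^*_r$ and a prover which avoids rejection, and give true reports. By $(\dagger)$, each coin and each pick is known when it is needed. In the concealed version the coin is displayed when it is needed, and for PSPACE nothing is needed.

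The uninterrupted run obeys the grammar and has the right coins. In the long tester, two stored tiles are compared only when they belong to the same cell in consecutive rows, and then they fit. So this run never enters $\bad$.

A check started at the end of frame $k$ ends by frame $k+D-1$. It reads the same frames as occur in the uninterrupted run, so it enters $\good$. The probability of no interruption in the first $2F\kappa$ opportunities is $(1-\theta)^{2F\kappa}\leq2^{-\kappa}$. Finally, $(2F\kappa+D)\ell\leq A$.
\end{proof}

\begin{lemma}\label{l:no}
If $w\notin\mathcal L$, then under every strategy with delay $d$ the tester enters $\bad$ within $J$ steps with probability at least $\gamma$.
\end{lemma}

\begin{proof}
Fix the strategy. The sequence $\omega=(\omega_k)$ determines the uninterrupted run. Call $\omega$ \emph{losing} if, within $F$ frames, this run enters $\bad$, violates a clause, or contains a false report.

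\emph{Step 1: given a losing $\omega$, the tester enters $\bad$ within $F$ frames with probability at least $\theta/(2\nu)$.}

Interruptions are independent of $\omega$. With probability at least $1-F\theta=1/2$ there is none at the ends of frames $0,\ldots,F-1$. Any specified available check starts at any specified one of these times with probability at least $\theta/(2\nu)$, if the main program has not entered $\bad$. It is thus enough to find one of these possibilities which leads to $\bad$.

If the uninterrupted run enters $\bad$, take no interruption. If it does not, but violates a clause, take the check of that clause just before the frames concerned. This check does not alter those frames.

Otherwise, let the first false report be in frame $f+D=(r+2,v)$. The earlier reports of this row are true, so $z^-$ consists of the picks made in row $r$ before frame $f=(r,v)$. The grammar then makes the report non-blank exactly when a pick was made at frame $f$. Hence a bit $b$ was picked and $1-b$ is reported. Start the audit at the end of frame $f+1$. By $(\dagger)$, the frames up to $f+D$ are unchanged. Since $v$ is not a leaf, frame $f+1$ is in row $r$, and the audit waits for row $r+2$. The first non-blank report at depth $|v|$ in that row is the false one. So the audit enters $\bad$.

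\emph{Step 2: $\omega$ is losing with probability at least $1/(2RN^2)$.}

Consider first the short tester. In the uninterrupted run, $\alpha_k$ is a function of the coins $\beta_j^*$, $j\leq k$, so it defines a prover. If $\omega$ is not losing, the first $R$ frames are a computation with this prover which does not reject. This has probability at most $1/2$.

Consider now the long tester. Define $i_r$ and $\beta^*_{r+2}$ from the bits of $\omega$ in row $r$, as they would be produced on grammatical input. They are independent and uniform whatever the strategy does. Let $t_{r,i}$ be the content of the tile field of frame $(r,i)$ in the uninterrupted run, with a fixed tile substituted for an invalid code. By $(\dagger)$, it depends only on the bits of $\omega$ in rows up to $r-2$.

Let $E_0$ be the event that a clause is violated within $F$ frames, or that a tile in some row $r$, $3\leq r\leq R$, has a coin other than $\beta_r^*$. For $1\leq r<R$, let $E_r$ be the event that $t_{r+1,i}$ does not fit $t_{r,i}$ for some $i$.

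Outside these $R$ events, the first $R$ rows are a computation of $\mathcal M$ with the coins $\beta^*$ which does not reject. Fix all bits of $\omega$ other than these coins. The bit $\alpha_r$ in the first tile of row $r$ is then a function of $\beta_j^*$, $j\leq r$, so it defines a prover. Hence the union of the events has probability at least $1/2$, and one of them has probability at least $1/(2R)$.

On $E_0$, $\omega$ is losing. For $r\geq1$, the tiles of rows $r$ and $r+1$ depend only on the bits of $\omega$ in rows up to $r-1$. They are therefore independent of $(i_r,i_{r+1})$. Given $E_r$, both $i_r$ and $i_{r+1}$ equal the first offending cell with probability $N^{-2}$. In that case $\omega$ is losing: if all clauses hold and all reports are true, then $e=1$ at the end of row $r+3$, and the run has entered $\bad$ by that time.

The product of the bounds in the two steps is $\gamma$.
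\end{proof}

\begin{lemma}\label{l:high}
If $w\in\mathcal L$, then $C_d>0.9$.
\end{lemma}

\begin{proof}
Divide time into periods of length $100A$. In each period the encoder sends $\#$, follows the strategy of Lemma~\ref{l:yes} for $A$ steps, and fills the rest with data bits. If the feedback shows that no test is running, it completes the $A$ steps with zeros. Data occupy at least $0.98$ of the period.

Draw in advance the reset coins, the expiry coins, and the tester's randomness for each period. Call a period \emph{late} if the test with its randomness would last more than $A$ steps. Call period $j$ \emph{spoiled} if some period $j'\leq j$ is late and there is no reset in the periods strictly between $j'$ and $j$. This has probability at most $2^{-\kappa}(1+1/\rho)\leq0.02$.

A period can end in $\bad$ or in a test state only if it is late, or if it began in such a state and had no reset. So an unspoiled period begins in neither kind of state. If, moreover, no reset or expiry coin comes up in it, the channel is in $\{g_0,g_1\}$ throughout its data part. Such a coin comes up with probability at most $100A(p+\rho)\leq0.002$. None of these events depends on the data.

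Call a data position \emph{delivered} if its output and the preceding output are both in $\{g_0,g_1\}$. The decoder recognizes these positions and reads their bits without error. Apply the ergodic theorem to the independent draws, extended to negative periods, which can only add spoiled periods. It shows that the fraction of channel uses which are delivered exceeds $0.95$ with probability tending to one. Choose the codewords independently and uniformly. A wrong codeword agrees with $k$ delivered bits with probability $2^{-k}$, so every rate below $0.95$ is achievable.
\end{proof}

\begin{lemma}\label{l:low}
If $w\notin\mathcal L$, then $C_d<0.1$.
\end{lemma}

\begin{proof}
Take a code of length $T$ with message $M$, and extend it by zeros. Let $S_t$ be the state at time $t$.

Condition on $M$, on $S^{t-1}$, and on the start of a test at time $t$. With probability at least $1-J(p+\rho)\geq1/2$, no reset or expiry coin comes up in the next $J$ steps. The test then runs under a strategy with delay $d$, except that $\#$ sends it to $\bad$ at once. By Lemma~\ref{l:no}, each test therefore ends in $\bad$ within $J$ steps with conditional probability at least $\gamma/2$.

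Between two entries into $\bad$ there is a reset. So the expected number of tests started by time $T$ is at most $(2/\gamma)(1+\rho(T+J))$. Each start accounts on average for at most $1/p$ active steps. The expected fraction of active steps is thus at most $2\rho/(\gamma p)+o(1)=2\cdot10^{-4}+o(1)$.

Let $Z_t=X_t$ if $S_{t-1}$ is active, or if $S_{t-1}\in\{*,\idle\}$ and $X_t=\#$. Otherwise let $Z_t$ be blank. In the second case $S_t$ is active with probability $1-\rho\geq1/2$. So the expected fraction of non-blank $Z_t$ is at most $6\cdot10^{-4}+o(1)$. The state $S_t$ depends on $(M,S^{t-1})$ only through $(S_{t-1},Z_t)$. With $h_2$ the binary entropy, concavity gives, for large $T$,
\[
I(M;Y^T)\leq\sum_t I(M;S_t|S^{t-1})\leq\sum_tH(Z_t)
\leq T\bigl(h_2(10^{-3})+10^{-3}\log3\bigr)<0.02\,T .
\]
Fano's inequality completes the proof.
\end{proof}

The remaining lemmas give the algorithms. Let $W$ be any resetting channel. Form a channel $V$ by adding a new initial state, in which the channel stays and outputs a new letter $\bot$ until the first reset. Put
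\[
c_T=\max I(U;Y^T),
\]
where $U$ is a random strategy with delay $d$ and $Y^T$ is the output of $V$.

\begin{lemma}\label{l:hor}
For all $d$ and $T$, $\;0\leq C_d-c_T/T\leq\log|\Y|/(\rho T)$.
\end{lemma}

\begin{proof}
Use $W$ in blocks of length $T$. Let $Y$ be the output of a block, and let $\tilde Y$ be $Y$ with the letters before the first $*$ replaced by $\bot$. Both terminals can make this replacement causally. Under a strategy which uses only $\tilde Y$, the law of $\tilde Y$ is that of $V$, whatever happened in earlier blocks. This gives a memoryless channel from strategies to blocks, and so $C_d\geq c_T/T$.

For the converse, fix a code and a block, and condition on the outputs of the earlier blocks. Let $\Xi$ consist of the state at the start of the block and the randomness which would drive the block if there were no reset. Take the reset times and the randomness after the first reset independent of $(M,\Xi)$. Given $(M,\Xi)$, each $Y^t$ is a function of $\tilde Y^t$. The encoder is therefore a strategy $U$ with delay $d$ for $V$, and
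\[
I(M;\tilde Y)\leq I(M,\Xi;\tilde Y)=I(U;\tilde Y)\leq c_T .
\]
At most $1/\rho$ letters are replaced on average, so $H(Y|\tilde Y)\leq\log|\Y|/\rho$. Sum over the blocks and apply Fano's inequality.
\end{proof}

\begin{lemma}\label{l:BA}
Let kernels $W_t(y_t|x^t,y^{t-1})$, $1\leq t\leq L$, and a reward $g(x^L,y^L)$ be supplied by an oracle as rationals of at most $m$ bits, where $m\geq L,|\X|,|\Y|$. Let
\[
v=\max\bigl[I(U;Y^L)+\E g(X^L,Y^L)\bigr]
\]
over random strategies $U$ with delay $1$. An integer within $3$ of $v$ can be computed in space polynomial in $m$.
\end{lemma}

\begin{proof}
A random strategy induces a policy $P=(P(x_t|x^{t-1},y^{t-1}))_t$, and every policy arises in this way. Write $P(x\|y)$ and $W(y\|x)$ for the products over $t$. Write $PW$ for the joint law and $P_Y$ for the output law. Since $H(Y|U)=-\E\log W(Y\|X)$,
\[
I(U;Y^L)=I(P):=\E_P\log\frac{W(Y\|X)}{P_Y(Y)} .
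\]
Put $h(P)=-\E_P\log P(X\|Y)\geq0$.

Given a function $f(x^L,y^L)$, define $\phi$ backwards from $\phi(x^L,y^L)=f(x^L,y^L)$ by
\begin{align*}
\phi(x^t,y^{t-1})&=\sum_{y_t}W_t(y_t|x^t,y^{t-1})\,\phi(x^t,y^t),\\
\phi(x^{t-1},y^{t-1})&=\log\sum_{x_t}2^{\phi(x^t,y^{t-1})}.
\end{align*}
Let $\Phi(f)$ be the value at the empty history. Let $P_f$ be the policy with
\[
\log P_f(x_t|x^{t-1},y^{t-1})=\phi(x^t,y^{t-1})-\phi(x^{t-1},y^{t-1}).
\]
For every $P$, telescoping gives $\E_P\log P_f(X\|Y)=\E_Pf-\Phi(f)$. Equivalently,
\begin{equation}\label{e:gibbs}
\E_Pf+h(P)=\Phi(f)-D(PW\,\|\,P_fW).
\end{equation}
In particular, $\Phi(f)$ is the maximum of the left side.

Start with $f_0=0$. Let $Q_j$ be the output law of $P_{f_j}$. Put $f_{j+1}=f_j+r_j$, where $r_j(x,y)$ is an integer within $1$ of
\[
g(x,y)+\log W(y\|x)-\log Q_j(y).
\]
If $W(y\|x)=0$, take $r_j(x,y)=0$. Otherwise $Q_j(y)>0$, because $P_{f_j}$ is positive. For every $P$,
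\begin{equation}\label{e:step}
\bigl|\E_Pr_j-I(P)-\E_Pg-D(P_Y\|Q_j)\bigr|\leq1 .
\end{equation}
By data processing, $D(P_Y\|Q_j)\leq D(PW\|P_{f_j}W)$. So \eqref{e:gibbs} and \eqref{e:step} give $\Phi(f_{j+1})\leq\Phi(f_j)+v+1$. Applied to a policy which attains $v$, they give $\Phi(f_k)\geq k(v-1)$. Also $\Phi(0)=L\log|\X|$. With $k=L\lceil\log|\X|\rceil$, it follows that $|\Phi(f_k)/k-v|\leq2$.

It remains to bound the space. If $|f_j|\leq B$, then $|\phi|\leq B+L\log|\X|$. For every possible output $y$, this gives $-\log Q_j(y)\leq2L(B+L\log|\X|)+Lm$. Hence $|f_{j+1}|\leq(2L+1)B+2^{O(m)}$, and all values of $f_0,\ldots,f_k$ have polynomially many bits.

Suppose that a subroutine for $f_j$ is available. Evaluate $\phi$ depth first, and evaluate
\[
\log Q_j(y)=\log\sum_{x:\,W(y\|x)>0}2^{\log P_{f_j}(x\|y)+\log W(y\|x)}
\]
one term at a time. Keep all sums of powers in logarithmic form, by means of
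\[
\log(2^a+2^b)=\max(a,b)+\log(1+2^{-|a-b|}).
\]
This operation and averaging are $1$-Lipschitz in the maximum norm. So polynomially many binary places suffice to obtain $\Phi(f_j)$, and the expression defining $r_j$, to within $1/4$.

Define $r_j$ to be the integer returned by rounding the result of this deterministic procedure. The function $f_{j+1}$ is then known exactly, and no numerical error passes to the next iteration. Values are recomputed when needed. The calls are nested to depth $k$, and each level uses polynomial space.
\end{proof}

Lemma~\ref{l:BA} also applies to $L$ uses of a Markov channel with any delay $d$ and any rational initial distribution. One may assume $d\leq L$. As in \cite{HSPK}, let step $t$ show $y_{t-d+1}$, with $d-1$ dummy outputs at the beginning and $d-1$ dummy inputs at the end. This is a block with delay $1$ and length below $2L$. Its kernels are computable by matrix multiplication in time polynomial in $L$ and the size of the data.

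The next two lemmas share some notation. From now on $\X,\Y,\St$ refer to $V$, and $V_{x,y}$ is the matrix with entries $V(y,s'|x,s)$. Let $1/\epsilon$ be an integer. For a given $T$, put $\delta=1/(T^2|\Y|)$. Let $G$ be the set of probability vectors on $\St$ whose entries are multiples of $\delta/(2|\St|)$. Rounding down all entries but the last maps each probability vector $b$ to some $[b]\in G$ with $\|b-[b]\|_1\leq\delta$.

Let $L$ be the least power of two with
\[
\epsilon L\geq\lceil\log|G|\rceil+|\St|+10+d(|\X|+|\Y|),
\]
the last term being omitted if $d=\infty$. Take for $T$ the least power of two with $T\geq\max(L,|\Y|/(\rho\epsilon))$, and put $m=T/L$. Since $L$ grows only like $\log T$, both $L$ and $\log T$ are polynomial in the size of the channel, $1/\epsilon$, and $d$ if it is finite. By Lemma~\ref{l:hor}, $|C_d-c_T/T|\leq\epsilon$.

Two laws on at most $|\Y|^T$ points at $\ell_1$ distance at most $T\delta$ have entropies within $1+T^2\delta\log|\Y|\leq2$ of each other. This follows from Fano's inequality for a maximal coupling. Consequently:
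\begin{quote}
$(\ddagger)$ Changing each conditional output law by at most $T\delta$ in $\ell_1$ changes a mutual information by at most $4$.
\end{quote}
Below, $\mathbf X_j$ and $\mathbf Y_j$ denote the input and the output in the $j$th block of length $L$.

\begin{lemma}\label{l:exp}
For finite $d$, $C_d$ can be computed to within $3\epsilon$ in time exponential in a polynomial of the size of the channel, $d$ and $1/\epsilon$.
\end{lemma}

\begin{proof}
Define a channel $\hat V$ with state set $G$, started at the point mass on the initial state. From state $b$, on input $x$, it outputs $y$ with probability $\|bV_{x,y}\|_1$ and moves to $[bV_{x,y}/\|bV_{x,y}\|_1]$.

Fix a strategy. Let $a(y^t)$ be the vector of joint probabilities of $y^t$ and the state under $V$. Let $\hat a(y^t)$ be the probability of $y^t$ under $\hat V$, multiplied by the state which $\hat V$ reaches. The input $x_t$ does not depend on $y_t$, and $\sum_y\|aV_{x,y}\|_1\leq\|a\|_1$ for every real vector $a$. Each rounding adds at most $\delta$ in total. By induction,
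\[
\sum_{y^t}\|a(y^t)-\hat a(y^t)\|_1\leq t\delta .
\]
By $(\ddagger)$, replacing $V$ by $\hat V$ changes $c_T$ by at most $4$.

Next, put a queue in front of $\hat V$ which holds each input for $d-1$ steps. Output a dummy letter while the queue fills, and allow immediate feedback. Then $T$ uses of the new channel amount to $T-d+1$ uses of $\hat V$ with delay $d$. So its maximal information $c'$ satisfies
\[
|c'-c_T|\leq4+d\log|\Y|\leq\epsilon T .
\]
Its state set $\Sigma$ has $\log|\Sigma|\leq\log|G|+d|\X|$. Its next state is a function of the state, the input and the output.

Define $v_0=0$ and
\[
v_{j+1}(\sigma)=\max\bigl[I(U;Y^L)+\E v_j(\sigma')\bigr].
\]
Here the maximum is over random strategies for one block started in $\sigma$, and $\sigma'$ is the state at the end of the block. The claim is that
\begin{equation}\label{e:dp}
v_m(\sigma_0)\leq c'\leq v_m(\sigma_0)+m\log|\Sigma| .
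\end{equation}

Let $U$ be a random strategy of length $T$. Let $\sigma_j$ be the state after block $j$, and let $U_j$ be the strategy which $U$ prescribes for block $j$ after the outputs $\mathbf Y^{j-1}$. Both $U_j$ and $\sigma_{j-1}$ are functions of $(U,\mathbf Y^{j-1})$, and they determine the conditional law of $\mathbf Y_j$. Hence
\begin{equation}\label{e:chain}
I(U;Y^T)=\sum_j\bigl[H(\mathbf Y_j|\mathbf Y^{j-1})-H(\mathbf Y_j|U_j,\sigma_{j-1})\bigr].
\end{equation}
Now $H(\mathbf Y_j|\mathbf Y^{j-1})\leq H(\mathbf Y_j|\sigma_{j-1})+\log|\Sigma|$. By the definition of the $v_j$,
\[
I(U_j;\mathbf Y_j|\sigma_{j-1})\leq\E v_{m-j+1}(\sigma_{j-1})-\E v_{m-j}(\sigma_j).
\]
Summing gives the upper bound in \eqref{e:dp}.

For the lower bound, draw a block strategy independently for each $j$ and $\sigma$, from a law which attains $v_{m-j+1}(\sigma)$. The encoder can track the state, and in block $j$ it uses the strategy drawn for $\sigma_{j-1}$. The last display is then an equality. Also, $\mathbf Y_j$ is independent of $\mathbf Y^{j-1}$ given $\sigma_{j-1}$, so $H(\mathbf Y_j|\mathbf Y^{j-1})\geq H(\mathbf Y_j|\sigma_{j-1})$. Now \eqref{e:chain} gives $c'\geq v_m(\sigma_0)$.

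Compute integer tables for $v_1,\ldots,v_m$ in turn by Lemma~\ref{l:BA}, reading the reward from the preceding table. There are exponentially many entries, and each takes exponential time. Each stage adds at most $3$ to the error, and $m(\log|\Sigma|+3)\leq\epsilon T$. So $c_T$ is found to within $2\epsilon T$.
\end{proof}

\begin{lemma}\label{l:psp}
$C_\infty$ can be computed to within $2\epsilon$ in space polynomial in the size of the channel and $1/\epsilon$.
\end{lemma}

\begin{proof}
For $x\in\X^L$, let $V_x$ be the state transition matrix of a block with input $x$. For $b,b'\in G$, let
\[
\mathcal A(b,b')=\{x\in\X^L:[bV_x]=b'\}.
\]
If this set is not empty, join $b$ to $b'$ by an edge. Its weight $c(b,b')$ is the maximum of $I(X^L;Y^L)$ over input laws on $\mathcal A(b,b')$, when the initial state has law $b$ and is independent of the input. Let $\Lambda$ be the largest weight of a path of $m$ edges from the point mass $b_0$ on the initial state.

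An input word of length $T$ determines a path $\Pi=(b_0,\ldots,b_m)$. Given this word, the law of the state after block $j$ is within $j\delta$ of $b_j$, because stochastic matrices do not increase $\ell_1$ distances.

For any input law, $I(X^T;Y^T)\leq m\log|G|+I(X^T;Y^T|\Pi)$. Condition on a value of $\Pi$, and let $S_{j-1}$ now denote the state before block $j$. Then
\[
I(X^T;Y^T)\leq\sum_j\bigl[H(\mathbf Y_j)-H(\mathbf Y_j|X^T,S_{j-1})\bigr]
\leq\sum_j\bigl[I(X^T;\mathbf Y_j)+\log|\St|\bigr].
\]
By $(\ddagger)$, $I(X^T;\mathbf Y_j)\leq c(b_{j-1},b_j)+4$.

Conversely, take a best path, and choose the $\mathbf X_j$ independently with the laws which attain its weights. Independence gives $I(X^T;Y^T)\geq\sum_jI(\mathbf X_j;\mathbf Y_j)$, and $(\ddagger)$ applies again. Thus
\[
\Lambda-4m\leq c_T\leq\Lambda+m(\log|G|+\log|\St|+4).
\]

To compute a weight $c=c(b,b')$, apply Lemma~\ref{l:BA} with reward $0$ on $\mathcal A=\mathcal A(b,b')$ and $-L|\X|$ outside it. For every input law,
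\[
I(X^L;Y^L)\leq1+c+\Pr(X^L\notin\mathcal A)\,L\log|\X| .
\]
So the optimum lies in $[c,c+1]$, and an integer within $4$ of $c$ is found in polynomial space. Whether an edge exists can be decided by trying all $x$.

A nondeterministic machine can guess a path one edge at a time, keeping only the current vertex, a counter and the sum of the integer weights. Savitch's theorem and binary search give the largest sum in polynomial space. It differs from $c_T$ by at most $m(\log|G|+\log|\St|+8)\leq\epsilon T$.
\end{proof}

In the theorem, completeness for a class means two things. A number within $0.1$ of $C_d$ can be computed with the resources of the class. Also, every language in the class reduces in polynomial time to telling $C_d>0.9$ from $C_d<0.1$.

\begin{thm}\label{t:main}
Approximating the capacity $C_d$ of a resetting Markov channel to within $0.1$ bit per use is
\begin{enumerate}
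\item[(a)] PSPACE-complete if $d=\infty$;
\item[(b)] EXPTIME-complete if $d$ is part of the input and is written in unary, and also if $d=1$;
\item[(c)] EXPSPACE-complete if $d$ is part of the input and is written in binary.
\end{enumerate}
The lower bounds hold with three input letters. Except for the one with $d=1$, they hold for transparent channels. The upper bounds hold for any accuracy $1/k$ with $k$ written in unary.
\end{thm}

\begin{proof}
By Lemmas~\ref{l:high} and~\ref{l:low}, each construction in Section 3.2 is a reduction of the required kind. The short tester for PSPACE gives (a). The short tester for EXPTIME has the polynomial delay $2\ell+1$, and its concealed version has delay $1$; these give (b). The long tester has delay $(2K-1)\ell+1$, a number with polynomially many bits; this gives (c).

The upper bounds in (a) and (b) are Lemmas~\ref{l:psp} and~\ref{l:exp}, with $\epsilon=1/(3k)$. For (c), take $T=\lceil k(|\Y|+3)/\rho\rceil$, which is at most exponential in the input size. Lemma~\ref{l:BA} finds $c_T$ to within $3$, in space polynomial in $T$ and the input size. By Lemma~\ref{l:hor}, dividing by $T$ gives $C_d$ to within $1/k$.
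\end{proof}

\section{Comments}

\begin{comment}
The hard channels have an exponentially small reset probability, and in (c) an exponentially long delay. Both features matter. If $1/\rho$ is polynomially bounded, Lemmas~\ref{l:hor} and~\ref{l:BA} use only polynomial space, for every delay. If $d$ is polynomially bounded, part (b) applies.
\end{comment}

\begin{comment}
The long tester keeps no secret for longer than the delay. It relies on a gap of one frame: the encoder must report a pick in the first frame in which it knows the pick, and only in the next frame does it learn whether that report was audited.
\end{comment}

\begin{comment}
The proof of Lemma~\ref{l:hor} does not use the initial state of $W$. The capacity, and hence the theorem, is the same if the channel starts in an arbitrary or unknown state.
\end{comment}

\section{Importance of the result}

In \cite{Ag} it is asked what hardness implies about formulas for capacity. PSPACE-hardness gives only a conditional answer, and it does not exclude formulas which optimize over polynomially many variables. Theorem~\ref{t:main} gives unconditional answers, because $\mathrm P\neq\mathrm{EXPTIME}$ and $\mathrm{PSPACE}\neq\mathrm{EXPSPACE}$.

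By (b), no polynomial-time algorithm approximates the capacity with immediate feedback. For (c), consider nested maxima and minima of a polynomial-time computable function, over variables whose total number of bits is polynomial in the size of the channel and $\log d$. Such an expression can be evaluated in polynomial space. So none approximates $C_d$ to within $0.1$ for all transparent resetting channels. In the formula of \cite{Vi}, the delay enters only through the $d$th power of the state transition matrix. A formula of this economy is impossible once the input is allowed to move the state.

\section{Recap and research directions}

For resetting Markov channels, the complexity of approximating the capacity was determined without feedback, with a delay written in unary, and with a delay written in binary. The last problem is provably harder than the first, even when the state is shown in full.

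The long tester needs the delay to be known almost exactly. It would be of interest to find the complexity when the delay is random, or is known only up to a constant factor. Noisy feedback is not treated here. The proof of Lemma~\ref{l:exp} uses the fact that the encoder eventually sees everything that the decoder sees, and it would be useful to know what replaces this at a constant accuracy.

\end{document}
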